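# A short proof that the Holevo bound is the ultimate precision limit in quantum state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chiribella and Hayashi showed that the Holevo bound holds for all locally asymptotically covariant estimators. They also showed that, for qudit models with non-degenerate spectrum, a single estimator attains it at every point. We give an elementary, self-contained proof of both statements. The bound follows by projecting an $n$-copy measurement onto one-copy observables. Attainability follows by coupling the copies to a pointer and replacing them, one at a time, with classical Gaussian displacements. No quantum local asymptotic normality, representation theory or Fourier inversion is needed. The proof also covers degenerate spectra and improves the total variation rate from $n^{-0.027}$ to $n^{-1/6}$. We extend it to nuisance parameters and to smooth cost functions.

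## 1. Introduction

A basic task of quantum statistics is to estimate the parameters of a state from $n$ identical copies. With several parameters, the best measurements for the individual parameters are usually incompatible. The Holevo bound [1] accounts for this, but its classical derivation assumes unbiasedness and does not show that any measurement reaches it.

Attainability was proved for qubits by Hayashi and Matsumoto [2], and near a known point of a general model by Yamagata, Fujiwara and Gill [3], following a proposal of Hayashi [4]. Yang, Chiribella and Hayashi [5, Theorems 7 and 10] then obtained a complete statement. The bound holds under local asymptotic covariance, equality forces a normal limiting distribution, and one estimator converges to this distribution everywhere, in total variation and at a locally uniform polynomial rate. Their lower bound uses finite-difference Fisher information and D-invariant extensions of the model. Their estimator uses the quantum local asymptotic normality (Q-LAN) theorem of Kahn and Guţă [6], which rests on Schur–Weyl duality and requires a non-degenerate spectrum.

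Parts of this result have since been proved in other ways. Fujiwara and Yamagata [7] derive the lower bound from an asymptotic representation theorem. Zhou [8] obtains global convergence of the mean square error (MSE) by combining the random purification channel with the optimal measurement for pure states. Tsang [9] proposes coupling collective observables to bosonic modes, and analyses the scheme by approximating the observables with quadratures. Closest to our achievability proof is the work of Ning [10], who proves a total variation bound near a known point, with degenerate spectra allowed. That proof adds a finite ancilla, estimates ordered characteristic functions, inverts them to bound the density, and integrates with a cutoff.

Here we prove the whole result of [5] from two short lemmas.

For the achievability part, the copies interact one after another with a pointer. Each copy acts on the pointer as a channel, and this channel commutes with translations. Its $n$-th power can therefore be compared with that of a random Gaussian translation through a single Taylor expansion. The comparison is in trace norm, so it gives total variation directly. This is the Lindeberg–Trotter proof of the central limit theorem [11], applied to the pointer. The measurement itself is of a known type: the coupling is that of Arthurs and Kelly [12] (see also [9]), and the ancilla is the finite version, used in [10], of the one in [1, 3].

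For the impossibility part, we apply Hoeffding's projection [13] to bounded functions of the estimate. A reduction to one-copy observables also underlies the additivity of the Holevo bound [2]. Allowing nonlinear functions lets us work with the limiting distribution alone, and the equality case then reduces to Stein's identity [14].

The paper is organized as follows. Section 2 recalls the Holevo bound and Section 3 analyses the pointer. Section 4 proves the precision bound and its local attainability, and Section 5 treats global estimation. Section 6 covers nuisance parameters and cost functions, and Section 7 concludes. Three routine lemmas are proved in the appendices.

*Remark on the notation.* We write $\operatorname{Tr}$ for traces of operators and $\operatorname{tr}$ for traces of $k\times k$ matrices. The symbol $\|\cdot\|_1$ denotes the trace norm or the total variation norm, and $N[\mu,V]$ is the normal distribution with mean $\mu$ and covariance $V$. Constants, written $C$ or $O(\cdot)$, may depend on the model, the weight matrix and the compact set under consideration.

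## 2. The Holevo bound

### 2.1 Definitions

Let $\{\rho_\theta\}$ be a model indexed by an open set $\Theta\subset\mathbb R^k$. Fix $\theta$ such that $\rho=\rho_\theta$ has trivial kernel. Let $L^2(\rho)$ be the completion of the bounded operators under the inner product
$$\langle A,B\rangle=\operatorname{Tr}\rho A^\dagger B .$$
Call an element *Hermitian* if it is a limit of bounded Hermitian operators. The map $A\mapsto A\sqrt\rho$ identifies $L^2(\rho)$ with the Hilbert–Schmidt operators, so $L^2(\rho^{\otimes n})=L^2(\rho)^{\otimes n}$.

**Condition 1 (Differentiability at $\theta$).** For each $j$ and all small $s$ there is an $L_{j,s}\in L^2(\rho)$ such that
$$\operatorname{Tr}\rho_{\theta+se_j}A=\langle I+L_{j,s},A\rangle\quad\text{for all bounded }A .$$
The norm limits $L_j=\lim_{s\to0}L_{j,s}/s$ exist and are linearly independent.

In finite dimension $L_j=(\partial_j\rho)\rho^{-1}$, and the condition holds for every $C^1$ model with linearly independent derivatives. In infinite dimension it holds when, in addition, the finite-difference right logarithmic derivative (RLD) information converges to the finite RLD information, as in [5, Section 5]. Indeed, weak convergence and convergence of norms imply norm convergence.

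Let $\mathcal X_\theta$ be the set of $k$-tuples $X$ of Hermitian elements with
$$\langle I,X_i\rangle=0,\qquad \langle L_j,X_i\rangle=\delta_{ij}.\tag{1}$$
In finite dimension this reads $\operatorname{Tr}\rho X_i=0$ and $\operatorname{Tr}(\partial_j\rho)X_i=\delta_{ij}$. Put $Z_\theta(X)_{ij}=\langle X_i,X_j\rangle$ and
$$\mathcal V_\theta=\{V\text{ real symmetric}:\ V\ge Z_\theta(X)\text{ for some }X\in\mathcal X_\theta\}.$$
The *Holevo bound* for a real weight matrix $W\ge0$ is
$$C_{\rm H}(W,\theta)=\inf_{V\in\mathcal V_\theta}\operatorname{tr}WV .$$
The first constraint in (1) is often omitted. This makes no difference, because centering $X$ only decreases $Z_\theta(X)$.

### 2.2 The optimal covariance matrix

For $W>0$ and a Hermitian matrix $Z$, define
$$V_W(Z)=\operatorname{Re}Z+W^{-1/2}\big|W^{1/2}(\operatorname{Im}Z)W^{1/2}\big|W^{-1/2}.$$

**Lemma 1** ([1]). *The matrix $V_W(Z)$ is the unique minimizer of $\operatorname{tr}WV$ among real symmetric $V\ge Z$.*

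Thus $C_{\rm H}(W,\theta)$ is the infimum over $\mathcal X_\theta$ of $\Phi_\theta(X)=\operatorname{tr}WV_W(Z_\theta(X))$.

We call a model a *regular qudit model* if the dimension is finite, $\theta\mapsto\rho_\theta$ is $C^2$, every $\rho_\theta$ is invertible, and the $\partial_j\rho_\theta$ are linearly independent at every point. Eigenvalues may coincide.

**Lemma 2.** *For a regular qudit model and $W>0$, the function $\Phi_\theta$ has a unique minimizer $X_\theta$ in $\mathcal X_\theta$. The matrix $V_\theta=V_W(Z_\theta(X_\theta))$ is positive definite. On compact sets, $X_\theta$ and $V_\theta$ are Hölder continuous with exponent $1/2$.*

Both lemmas are proved in Appendix A. Uniqueness by strict convexity also appears in [15].

## 3. Normal approximation for a pointer measurement

Let $Y_1,\dots,Y_k$ be Hermitian operators on a finite-dimensional space $\mathcal K$. The *pointer* is a particle in $\mathbb R^k$ with position $Q$ and momenta $P_j=-i\partial_j$. It starts in the state $\sigma=|\psi\rangle\langle\psi|$, where
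$$\psi(x)=(2\pi\epsilon)^{-k/4}e^{-|x|^2/4\epsilon}.$$
Its position has distribution $N[0,\epsilon I]$, and $\big\||P|^r\psi\big\|$ is a constant times $\epsilon^{-r/2}$.

Given $n$ copies of $\mathcal K$, let each in turn interact with the pointer through
$$e^{-isH},\qquad H=\sum_jY_j\otimes P_j,\qquad s=n^{-1/2},$$
and then measure $Q$. In the momentum representation $H$ is multiplication by a Hermitian matrix, so it is self-adjoint. The procedure defines a POVM on $\mathcal K^{\otimes n}$.

**Lemma 3 (Replacement).** *Let the input be $\tau^{\otimes n}$, and put $\mu_j=\operatorname{Tr}\tau Y_j$ and $\Sigma_{ij}=\operatorname{Tr}\tau Y_iY_j-\mu_i\mu_j$. For every real matrix $V\ge0$,*
$$\big\|\operatorname{Law}(Q)-N[\sqrt n\,\mu,\,V+\epsilon I]\big\|_1\le C\left(\frac{\|\Sigma-V\|}{\epsilon}+\frac1{\sqrt n\,\epsilon^{3/2}}\right),$$
*where $C$ depends only on $k$ and on upper bounds for $\|V\|$ and the $\|Y_j\|$.*

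*Proof.* Subtracting $\mu_j$ from each $Y_j$ translates the outcome by $-\sqrt n\,\mu$, so we may assume $\mu=0$. Define two channels on the pointer:
$$\Lambda(\omega)=\operatorname{Tr}_{\mathcal K}\big[e^{-isH}(\tau\otimes\omega)e^{isH}\big],\qquad
\Gamma(\omega)=\mathbb E\big[e^{-is\,\xi\cdot P}\,\omega\,e^{is\,\xi\cdot P}\big],\quad \xi\sim N[0,V].$$
The outcome is the position in the state $\Lambda^n(\sigma)$. In the state $\Gamma^n(\sigma)$, the position has distribution exactly $N[0,V+\epsilon I]$.

Translations commute with $e^{-isH}$, so $\Lambda$ and $\Gamma$ commute. Hence
$$\Lambda^n-\Gamma^n=\sum_{a=0}^{n-1}\Lambda^a\Gamma^{n-1-a}(\Lambda-\Gamma).$$
Since channels contract the trace norm,
$$\|\Lambda^n(\sigma)-\Gamma^n(\sigma)\|_1\le n\,\|\Lambda(\sigma)-\Gamma(\sigma)\|_1.\tag{2}$$

For a unit vector $\Psi$ in the domain of $H^3$, the third derivative of $s\mapsto e^{-isH}|\Psi\rangle\langle\Psi|e^{isH}$ has trace norm at most
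$$\sum_{r=0}^3\binom3r\|H^r\Psi\|\,\|H^{3-r}\Psi\|\le8\|H^3\Psi\|,$$
because $\|H^r\Psi\|\le\|H^3\Psi\|^{r/3}$. For $\Psi=v\otimes\psi$, with $v$ a unit eigenvector of $\tau$, this is $O(\epsilon^{-3/2})$. We expand to second order, average over the eigenvectors and take the partial trace. The linear term vanishes because $\mu=0$, and so, in trace norm,
$$\Lambda(\sigma)=\sigma+s^2\sum_{i,j}\Sigma_{ij}\Big(P_j\sigma P_i-\tfrac12P_iP_j\sigma-\tfrac12\sigma P_iP_j\Big)+O(s^3\epsilon^{-3/2}).$$
Applying the same argument to $\xi\cdot P$ and averaging over $\xi$ gives the same expansion for $\Gamma(\sigma)$, with $V$ in place of $\Sigma$. Each operator in parentheses has trace norm $O(1/\epsilon)$. Subtract the two expansions and use (2). ∎

We will also use the estimate
$$\|N[\mu,V]-N[\mu',V']\|_1\le C\big(|\mu-\mu'|+\|V-V'\|\big),\tag{3}$$
valid for $V,V'$ in a compact set of positive definite matrices. It follows by differentiating the density along the segment from $(\mu,V)$ to $(\mu',V')$.

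## 4. Precision bound under local asymptotic covariance

### 4.1 Covariance condition

An estimator is a sequence $\mathfrak m=\{M_n\}$ of POVMs on $n$ copies, with outcomes $\hat\theta_n\in\mathbb R^k$. Let $\wp^n_{\theta,t}$ be the distribution of $\sqrt n(\hat\theta_n-\theta)$ in the state $\rho_{\theta+t/\sqrt n}^{\otimes n}$.

**Condition 2 (Local asymptotic covariance at $\theta$ [4, 5]).** There is a random vector $T$ such that $\wp^n_{\theta,t}(B)\to\Pr(T+t\in B)$ for every $t\in\mathbb R^k$ and every Borel set $B$.

The MSE matrix of the limiting distribution is $V[\mathfrak m]=\mathbb E\,TT^\top$. We interpret $\operatorname{tr}WV[\mathfrak m]$ as $\mathbb E\,T^\top WT\in[0,\infty]$.

**Lemma 4 (Projection).** *Assume Conditions 1 and 2. Let $f:\mathbb R^k\to\mathbb R^k$ be $C^1$, with bounded Jacobian $f'$ and $\mathbb E|f(T)|^2<\infty$. Then there are Hermitian $X_1,\dots,X_k\in L^2(\rho)$ with*
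$$\langle I,X_i\rangle=0,\qquad\langle L_j,X_i\rangle=\mathbb E\,\partial_jf_i(T),\qquad Z_\theta(X)\le\operatorname{Cov}f(T).$$
*In particular, $\operatorname{Cov}f(T)\in\mathcal V_\theta$ whenever $\mathbb Ef'(T)=I$.*

*Proof.* Suppose first that $f$ is bounded, and subtract a constant so that $\mathbb Ef(T)=0$. Define
$$F_{n,i}=\int f_i\big(\sqrt n(x-\theta)\big)\,M_n(dx).$$
Write $A^{(a)}$ for $A$ acting on copy $a$. The map $S_nA=n^{-1/2}\sum_aA^{(a)}$ is an isometry from $I^\perp\subset L^2(\rho)$ into $L^2(\rho^{\otimes n})$. Put $X_{n,i}=S_n^*F_{n,i}\in I^\perp$. Explicitly, for each $a$ we average $F_{n,i}$ against $\rho$ on all copies except the $a$-th and center the result; then we sum over $a$ and divide by $\sqrt n$. Hence $X_{n,i}$ is Hermitian.

Every POVM satisfies $(\int g\,dM)^\dagger(\int g\,dM)\le\int|g|^2dM$. So for $z\in\mathbb C^k$,
$$\Big\|\sum_iz_iX_{n,i}\Big\|^2\le\Big\|\sum_iz_iF_{n,i}\Big\|^2\le\int\Big|\sum_iz_if_i\Big|^2d\wp^n_{\theta,0}\ \longrightarrow\ z^\dagger\operatorname{Cov}f(T)\,z .$$
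Along a subsequence, $X_n$ therefore converges weakly to a Hermitian tuple $X$ orthogonal to $I$. Weak lower semicontinuity of the norm gives $Z_\theta(X)\le\operatorname{Cov}f(T)$.

Fix $j$ and $0<s\le1$, and put $\ell=L_{j,s/\sqrt n}$. Then $\ell\perp I$ and $\sqrt n\,\ell\to sL_j$. Expanding the tensor power gives the orthogonal decomposition
$$(I+\ell)^{\otimes n}=I+S_n(\sqrt n\,\ell)+R_n,$$
where
$$\|R_n\|^2=(1+\|\ell\|^2)^n-1-n\|\ell\|^2\ \longrightarrow\ e^{s^2\|L_j\|^2}-1-s^2\|L_j\|^2=O(s^4).$$
The inner product of $(I+\ell)^{\otimes n}$ with $F_{n,i}$ is $\int f_i\,d\wp^n_{\theta,se_j}$, and $\|F_{n,i}\|\le\sup|f_i|$. Letting $n\to\infty$ along the subsequence, we get
$$\mathbb Ef_i(T+se_j)=\mathbb Ef_i(T)+s\langle L_j,X_i\rangle+O(s^2).\tag{4}$$
Letting $s\to0$ gives $\langle L_j,X_i\rangle=\mathbb E\,\partial_jf_i(T)$.

For unbounded $f$, apply the result to the map with components $r\tanh(f_i/r)$. As $r\to\infty$, its covariance and mean Jacobian tend to those of $f$ by dominated convergence. A weak limit point of the corresponding tuples has the required properties. ∎

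### 4.2 MSE bound for generic models

**Theorem 1.**

1. *Under Conditions 1 and 2, in any dimension, $V[\mathfrak m]\in\mathcal V_\theta$ whenever $V[\mathfrak m]$ is finite. For every $W\ge0$,*
$$\operatorname{tr}WV[\mathfrak m]\ge C_{\rm H}(W,\theta).\tag{5}$$

2. *For $W>0$, equality holds in (5) if and only if $T\sim N[0,V_W(Z_\theta(X))]$ for a minimizer $X$ of $\Phi_\theta$.*

3. *For a regular qudit model and $W>0$, there are POVMs $M_n^u$, $u\in\Theta$, such that for every compact $K\subset\Theta$ and every $b>0$,*
$$\sup_{u\in K}\ \sup_{|t|\le bn^{1/8}}\big\|\wp^n_{u,t}-N[t,V_u]\big\|_1=O(n^{-1/6}),\tag{6}$$
*where $\wp^n_{u,t}$ refers to $M_n^u$. Consequently, $C_{\rm H}(W,\theta)$ is the minimum of $\operatorname{tr}WV[\mathfrak m]$ under Condition 2 when $W>0$, and the infimum when $W\ge0$.*

Statement 1 contains the matrix inequality of [5, Theorem 7]. Suppose the model is embedded in a larger one, with derivatives $L_1,\dots,L_{k'}$ and invertible RLD information $\tilde J_{jl}=\langle L_j,L_l\rangle$. Take $X\in\mathcal X_\theta$ with $V[\mathfrak m]\ge Z_\theta(X)$ and put $D_{ij}=\langle L_j,X_i\rangle$. Then $D$ is real, $D_{ij}=\delta_{ij}$ for $j\le k$, and Bessel's inequality gives $V[\mathfrak m]\ge D\tilde J^{-1}D^\top$.

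*Proof of Theorem 1.*

*Impossibility part.* If $\mathbb E|T|^2<\infty$, Lemma 4 with $f(x)=x$ gives $\operatorname{Cov}T\in\mathcal V_\theta$. Since $V[\mathfrak m]\ge\operatorname{Cov}T$, statement 1 follows.

It remains to prove (5) when $W$ is singular and only $\mathbb E\,T^\top WT$ is finite. Let $\Pi$ project onto the range of $W$, and put $g_i(x)=\tanh(x_i)/\mathbb E\tanh'(T_i)$. Apply Lemma 4 to $f(x)=\Pi x+(I-\Pi)g(x)$. It satisfies $\mathbb Ef'(T)=I$ and $f(x)^\top Wf(x)=x^\top Wx$, which gives (5).

*Equality condition.* Suppose $W>0$ and equality holds. Then $\mathbb ET=0$, and $V=\operatorname{Cov}T$ minimizes $\operatorname{tr}WV$ over $\mathcal V_\theta$. By Lemma 1, $V=V_W(Z_\theta(X))$ for a minimizer $X$.

Take $w\in\mathbb R^k$ and a real $C^1$ function $g$ that is bounded and has bounded gradient. The maps
$$f_s(x)=x+s\,w\,\big(g(x)-x\cdot\mathbb E\nabla g(T)\big),\qquad s\in\mathbb R,$$
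all satisfy $\mathbb Ef_s'(T)=I$. By Lemma 4, the quadratic polynomial $s\mapsto\operatorname{tr}W\operatorname{Cov}f_s(T)$ is minimal at $s=0$. Its linear coefficient therefore vanishes for every $w$, which means
$$\mathbb E[T\,g(T)]=V\,\mathbb E\nabla g(T).$$
Taking for $g$ the real and imaginary parts of $e^{iy\cdot x}$ shows that $\varphi(y)=\mathbb Ee^{iy\cdot T}$ solves $\nabla\varphi(y)=-Vy\,\varphi(y)$. Thus $T\sim N[0,V]$. The converse is immediate.

*Achievability part.* Fix $u\in\Theta$. The matrix $V_u-Z_u(X_u)$ is positive semidefinite, so the columns $v_1,\dots,v_k\in\mathbb C^k$ of its square root have it as their Gram matrix. Attach to each copy an ancilla $\mathbb C|0\rangle\oplus\mathbb C^k$ in the state $|0\rangle$, and put
$$Y_j=X_{u,j}\otimes I+I\otimes\big(|v_j\rangle\langle0|+|0\rangle\langle v_j|\big).$$
Let $M_n^u$ perform the measurement of Section 3 with $\epsilon=n^{-1/5}$ and report $\hat\theta=u+Q/\sqrt n$.

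Let $u$ and the true parameter $\theta$ lie in a compact set, and put $\delta=|\theta-u|$. By Lemma 2, $V_u$ and the $Y_j$ are uniformly bounded. In the state $\tau=\rho_\theta\otimes|0\rangle\langle0|$, Taylor's theorem and (1) give
$$\mu=\theta-u+O(\delta^2),\qquad\Sigma=Z_\theta(X_u)-\mu\mu^\top+V_u-Z_u(X_u)=V_u+O(\delta).$$
We have $\sqrt n(\hat\theta-\theta)=Q-\sqrt n(\theta-u)$. By Lemma 3, its distribution is within $O(n^{1/5}\delta+n^{-1/5})$ of a normal distribution with mean $O(\sqrt n\,\delta^2)$ and covariance $V_u+n^{-1/5}I$. Lemma 2 also gives
$$\|V_u-V_\theta\|\le C\delta^{1/2}\le C(n^{-1/5}+n^{1/5}\delta).$$
Using (3), we conclude that
$$\big\|\operatorname{Law}_\theta\big(\sqrt n(\hat\theta-\theta)\big)-N[0,V_\theta]\big\|_1\le C\big(n^{-1/5}+n^{1/5}\delta+n^{1/2}\delta^2\big),\tag{7}$$
and that the same bound holds with $V_u$ in place of $V_\theta$.

For $\theta=u+t/\sqrt n$ with $|t|\le bn^{1/8}$, we have $\delta\le bn^{-3/8}$. The right side of (7) is then $O(n^{-7/40})$, which proves (6). In particular, $\{M_n^u\}$ satisfies Condition 2 at $u$ and attains (5).

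Finally, let $W$ be singular, and use the estimator built for $W+\eta I$. Its $W$-weighted MSE is at most $C_{\rm H}(W+\eta I,\theta)\le\operatorname{tr}WV+\eta\operatorname{tr}V$ for every $V\in\mathcal V_\theta$. Let $\eta\to0$ and take the infimum over $V$. ∎

## 5. Extension to global estimation

We now remove the dependence on $u$ by the usual two-step method [16], with the truncation rule of [5]. We assume that $\theta\mapsto\rho_\theta$ is injective. This is necessary for consistency and is implicit in the tomography step of [5].

**Lemma 5 (Localization).** *For an injective regular qudit model, there is a measurement on $m$ copies with finitely many outcomes $u\in\Theta$, all satisfying $|u|\le Cm$, such that*
$$\Pr\nolimits_\theta\big(|u-\theta|>m^{-1/2}(\log m)^2\big)$$
*decays faster than every power of $m$, uniformly for $\theta$ in compact sets.*

The proof is in Appendix B. Put $m=\lceil n^{5/6}\rceil$, $n'=n-m$ and $r_n=n^{-0.41}$. The protocol has two steps.

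**(A1) Localization.** Apply Lemma 5 to $m$ copies, obtaining $u$.

**(A2) Local estimation.** Apply $M^u_{n'}$ to the remaining copies, obtaining $\hat\theta_1$. Report $\hat\theta=\hat\theta_1$ if $|\hat\theta_1-u|\le r_n$, and $\hat\theta=u$ otherwise.

**Theorem 2.** *For an injective regular qudit model, $W>0$ and every compact $K\subset\Theta$, this estimator satisfies*
$$\sup_{\theta\in K}\big\|\operatorname{Law}_\theta\big(\sqrt n(\hat\theta-\theta)\big)-N[0,V_\theta]\big\|_1=O(n^{-1/6}),\tag{8}$$
$$\sup_{\theta\in K}\big\|n\,\mathbb E_\theta(\hat\theta-\theta)(\hat\theta-\theta)^\top-V_\theta\big\|\longrightarrow0.\tag{9}$$
*Moreover, whenever $\theta$ and $\theta+t/\sqrt n$ lie in $K$,*
$$\|\wp^n_{\theta,t}-N[t,V_\theta]\|_1\le C\big(n^{-1/6}+n^{-1/4}|t|^{1/2}\big).\tag{10}$$
*In particular, the estimator is locally asymptotically covariant and attains the Holevo bound at every point of $\Theta$.*

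*Proof.* Let $\theta\in K$, let $n$ be large, and put $\Delta=\sqrt{n'}(\hat\theta-\theta)$. Call $u$ *good* if $|u-\theta|\le r_n/2$. Since $0.41<5/12$, Lemma 5 shows that the probability of a bad $u$ decays faster than every power of $n$.

**Step 1.** Condition on a good $u$. It lies in a fixed compact neighbourhood of $K$ inside $\Theta$. By (7) with $n'$ copies and $\delta\le r_n$, the distribution of $\sqrt{n'}(\hat\theta_1-\theta)$ is within $O(n^{-1/5})$ of $N[0,V_\theta]$.

The rule in (A2) changes $\hat\theta_1$ only if $|\hat\theta_1-\theta|>r_n/2$. Since $\sqrt{n'}\,r_n\sim n^{0.09}$, the normal approximation shows that this event has conditional probability $O(n^{-1/5})$. Hence
$$\|\operatorname{Law}(\Delta\mid u)-N[0,V_\theta]\|_1=O(n^{-1/5}),\qquad|\Delta|\le2n^{0.09}.\tag{11}$$

**Step 2.** Average (11) over $u$ and rescale $\Delta$ by $\sqrt{n/n'}=1+O(n^{-1/6})$. By (3), this gives (8). Applying (8) at the point $\theta+t/\sqrt n$, and then Lemma 2 and (3), gives (10).

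**Step 3.** For good $u$, (11) implies
$$\big\|\mathbb E[\Delta\Delta^\top\mid u]-V_\theta\big\|\le O(n^{0.18-0.2})+\int_{|x|>2n^{0.09}}|x|^2\,N[0,V_\theta](dx)\longrightarrow0,$$
uniformly in $\theta$ and $u$. For bad $u$ we have $|\Delta|^2=O(n^3)$, so these outcomes contribute $o(1)$. Since $n/n'\to1$, (9) follows. ∎

## 6. Nuisance parameters and generic cost functions

### 6.1 Nuisance parameters

Let $\Theta\subset\mathbb R^{k+p}$, and suppose that only the first $k$ coordinates $\beta(\theta)$ are to be estimated. Impose (1) for $i\le k$ and $j\le k+p$. In Condition 2, require the distribution of $\sqrt n(\hat\beta_n-\beta(\theta))$ to tend to that of $T+\beta(t)$.

Theorems 1 and 2 then hold for the estimation of $\beta(\theta)$, which recovers the bound of [5, Theorem 8] and its attainability. The proofs change in three places.

- For $j>k$, the left side of (4) is $\mathbb Ef_i(T)$, so $\langle L_j,X_i\rangle=0$, as (1) requires.
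- In the achievability part, $\mu=\beta(\theta-u)+O(\delta^2)$, and the estimate is $\beta(u)+Q/\sqrt n$.
- Step (A1) estimates all $k+p$ coordinates, and the truncation in (A2) is centered at $\beta(u)$.

### 6.2 Generic cost functions

Let $c\ge0$ be a bounded measurable cost function such that, locally uniformly in $\theta$,
$$c(x,\theta)=(x-\theta)^\top W_\theta(x-\theta)+O(|x-\theta|^3),$$
where $W_\theta>0$ is locally Lipschitz.

Under Conditions 1 and 2,
$$\liminf_n\ n\,\mathbb E_{\theta+t/\sqrt n}\,c\big(\hat\theta_n,\theta+t/\sqrt n\big)\ \ge\ \mathbb E\,T^\top W_\theta T\ \ge\ C_{\rm H}(W_\theta,\theta).$$
For the first inequality, restrict the expectation to $|\sqrt n(\hat\theta_n-\theta)-t|\le R$, and let $n\to\infty$ and then $R\to\infty$.

For an injective regular qudit model the bound is attained. The proof of Lemma 2 allows the weight to vary in this way, so Theorem 2 holds when $M^u_{n'}$ is built from $W_u$. For good $u$, the cubic term contributes $O(nr_n^3)=o(1)$, and bad $u$ contribute $o(1)$ because $c$ is bounded. By (9), $n\,\mathbb E_\theta\,c(\hat\theta,\theta)\to C_{\rm H}(W_\theta,\theta)$ uniformly on compact sets.

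## 7. Conclusion

The two halves of the theorem rest on two expansions. The lower bound expands a tensor power to first order, and attainability expands a one-copy channel to second order. Table 1 compares the argument with earlier ones.

| Topic | This paper | Earlier work |
|---|---|---|
| Lower bound | Projection onto one copy | Finite-difference information and D-invariant extension [5]; representation theorem [7] |
| Equality case | First variation, no density assumed | Differentiable density assumed [5] |
| Local estimator | Replacement in trace norm | Q-LAN [3, 5, 6]; Fourier inversion [10] |
| Global estimator | Rate $n^{-1/6}$, degenerate spectra allowed | Rate $n^{-0.027}$, non-degenerate spectra [5]; MSE by random purification [8] |

*Table 1. Comparison with earlier proofs.*

Q-LAN provides channels that convert whole statistical models into one another. Our argument avoids this because the theorem concerns only the distribution of one measurement. As in [5], we have assumed invertible states; rank-deficient models are treated in [3, 8]. We do not address the tail bounds of [5, Section 8], and we do not claim that the exponent $1/6$ is optimal.

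## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Conjugating by $W^{1/2}$, we may assume $W=I$. Put $H=i\operatorname{Im}Z$ and $R=V-\operatorname{Re}Z$. Since $R$ is real and $\bar H=-H$, the constraint $R\ge H$ is equivalent to $R\ge\pm H$. The real matrix $|H|=|\operatorname{Im}Z|$ satisfies it.

Let $\Pi$ project onto the eigenspaces of $H$ with non-negative eigenvalues, and put $\Pi'=I-\Pi$. For any admissible $R$,
$$\operatorname{tr}R-\operatorname{tr}|H|=\operatorname{tr}(R-H)\Pi+\operatorname{tr}(R+H)\Pi'\ge0.$$
Equality forces $(R-H)\Pi=(R+H)\Pi'=0$, that is, $R=|H|$. ∎

*Proof of Lemma 2.* It suffices to work on a closed ball in $\Theta$, where $\rho_\theta\ge\lambda I$ for some $\lambda>0$. Put $G(X)_{ij}=\operatorname{Tr}X_iX_j$ and $\|X\|^2=\operatorname{tr}G(X)$. The matrix $G(X)$ is real, and $Z_\theta(X)\ge\lambda G(X)$. Hence $\Phi_\theta(X)\ge a\|X\|^2$, where $a$ is $\lambda$ times the least eigenvalue of $W$.

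The constraints (1) form a linear system of full rank with $C^1$ coefficients. The orthogonal projection $\pi_\theta$ onto $\mathcal X_\theta$ is therefore an affine map that is $C^1$ in $\theta$. A minimizer $X_\theta$ exists, and it is bounded on the ball because $a\|X_\theta\|^2\le\Phi_\theta(\pi_\theta0)$. Its components are linearly independent by (1), so $V_\theta\ge\lambda G(X_\theta)>0$.

For $X\in\mathcal X_\theta$, the parallelogram identity gives
$$\tfrac12\big(V_W(Z_\theta(X))+V_\theta\big)-\lambda G\Big(\frac{X-X_\theta}2\Big)\ \ge\ Z_\theta\Big(\frac{X+X_\theta}2\Big).$$
The left side is real, so it belongs to $\mathcal V_\theta$ and its weighted trace is at least $\Phi_\theta(X_\theta)$. Thus
$$\Phi_\theta(X)-\Phi_\theta(X_\theta)\ge\tfrac a2\|X-X_\theta\|^2,\tag{12}$$
which proves uniqueness.

The map $H\mapsto|H|$ on Hermitian matrices is Lipschitz in the Hilbert–Schmidt norm. Indeed, in terms of orthonormal eigenvectors $\phi_i,\phi'_j$ and eigenvalues $h_i,h'_j$,
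$$\big\||H|-|H'|\big\|_2^2=\sum_{i,j}\big(|h_i|-|h'_j|\big)^2\,|\phi_i^\dagger\phi'_j|^2\le\|H-H'\|_2^2 .$$
So $V_W(Z_\theta(X))$ and $\Phi_\theta(X)$ are Lipschitz in $(\theta,X)$ for bounded $X$.

Put $\delta=|\theta-\theta'|$. Since $\|\pi_\theta X_{\theta'}-X_{\theta'}\|\le C\delta$, we have
$$\Phi_\theta(X_\theta)\le\Phi_\theta(\pi_\theta X_{\theta'})\le\Phi_{\theta'}(X_{\theta'})+C\delta .$$
Exchanging $\theta$ and $\theta'$ gives $\Phi_{\theta'}(X_{\theta'})\le\Phi_\theta(X_\theta)+C\delta$. Hence the left side of (12) is $O(\delta)$ at $X=\pi_\theta X_{\theta'}$. It follows that $\|X_\theta-X_{\theta'}\|=O(\delta^{1/2})$, and then that $\|V_\theta-V_{\theta'}\|=O(\delta^{1/2})$.

The proof is unchanged if $W=W_\theta>0$ is locally Lipschitz in $\theta$. ∎

## Appendix B. Proof of Lemma 5

Let $d$ be the dimension, and choose a Hilbert–Schmidt orthonormal basis of the Hermitian matrices. Measure each basis element on $q=\lfloor m/d^2\rfloor$ copies, and let $\hat\rho$ be the matrix whose coordinates are the sample means.

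By Hoeffding's inequality [17], the mean of $q$ independent variables in $[-1,1]$ deviates from its expectation by more than $y$ with probability at most $2e^{-qy^2/2}$. With $\eta=m^{-1/2}\log m$, it follows that
$$\Pr\nolimits_\theta\big(\|\hat\rho-\rho_\theta\|_2>\eta\big)\le2d^2e^{-q\eta^2/(2d^2)},$$
which decays faster than every power of $m$.

Exhaust $\Theta$ by the compact sets
$$K_r=\{\theta:\ |\theta|\le r,\ \operatorname{dist}(\theta,\mathbb R^k\setminus\Theta)\ge1/r\},\qquad r=1,2,\dots$$
Find the least $r\le m$ for which some $u\in K_r$ satisfies $\|\rho_u-\hat\rho\|_2\le\eta$, and output such a $u$. If there is none, output a fixed point of $\Theta$. Since $\hat\rho$ takes finitely many values, this defines a measurement with finitely many outcomes, all with $|u|\le Cm$.

A compact set $K$ lies in some $K_{r_0}$. If $\theta\in K$, $m\ge r_0$ and $\|\hat\rho-\rho_\theta\|_2\le\eta$, then $u\in K_{r_0}$ and $\|\rho_u-\rho_\theta\|_2\le2\eta$.

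On $K_{r_0}$ we have $|u-\theta|\le C\|\rho_u-\rho_\theta\|_2$. Otherwise there would be pairs $u_l\ne\theta_l$ with $\|\rho_{u_l}-\rho_{\theta_l}\|_2/|u_l-\theta_l|\to0$. By compactness and injectivity, along a subsequence $u_l$ and $\theta_l$ would have a common limit. A limit direction of $u_l-\theta_l$ would then lie in the kernel of the derivative there, contrary to regularity.

Hence $|u-\theta|\le2C\eta\le m^{-1/2}(\log m)^2$ for large $m$. ∎
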